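# Sharp conditions for uniqueness in gambling contests with random initial law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Seel–Strack contest each agent stops a privately observed Brownian motion, absorbed at zero, and is paid according to the rank of her stopped value. Feng and Hobson [*Ann. Appl. Probab.* **26** (2016) 186–215] proved that for two players with independent starting values, drawn from a common integrable law, the symmetric Nash equilibrium is unique.

This paper determines how far that theorem extends among continuous, strictly increasing rank rewards. We characterise the rewards for which every initial law has a unique symmetric equilibrium. For each of the others, some bounded initial law has a continuum of equilibria. This can happen with finitely many players when the number $N$ of rivals is random and unobserved. If the $k\ge2$ lowest players lose and the rest win, then $\mathbb P(N>n)=O(n^{-(k-1)/3})$ guarantees uniqueness, and no smaller exponent does. For bounded monotone prizes under which last place can be strictly worse than the next, $\mathbb P(N>n)=o(1/n)$ guarantees uniqueness and $O(1/n)$ does not. For rewards with a positive derivative, a concave modulus of continuity of the derivative guarantees uniqueness exactly when it satisfies Osgood's condition.

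## 1. Introduction

The contest of Seel and Strack (2013) is a model of risk taking under relative performance pay. Each agent watches her own Brownian motion, which is absorbed at zero, and decides when to stop. Her payment depends only on how her stopped value ranks against the others.

When all agents start from the same constant, uniqueness of equilibrium is very robust. It holds for arbitrary nonconstant ordered prizes [Fang and Noe (2016), Nutz and Zhang (2022)]. Nutz and Zhang (2023) prove it for a continuum of agents and a class of rewards that includes all continuous, strictly monotone functions of rank. The multiplicity they exhibit requires a jump in the reward at the last rank.

Feng and Hobson (2016) let the starting values be private, independent draws from a law $\mu$. For two players they proved that every integrable $\mu$ gives exactly one symmetric equilibrium. Thus uniqueness survives a general reward, and it survives a general initial law. We show that it does not survive both at once, and we locate the boundary.

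Our first result, Theorem 3.1, is a necessary and sufficient condition on a continuous, strictly increasing reward for uniqueness to hold under every initial law. We apply it to contests in which an agent does not know the number $N$ of her rivals. Such uncertainty has been studied in auctions by McAfee and McMillan (1987) and in rent seeking by Myerson and Wärneryd (2006).

Suppose that the $k$ lowest players are relegated and everyone else receives the same prize. Then the critical tail exponent of $N$ is $(k-1)/3$ (Theorem 3.3). In contrast, if the number of *winners* is fixed, no condition on $N$ is needed. For general prizes the boundary lies between a little-$o$ and a big-$O$ tail bound (Theorem 3.2). In particular, a contest may coincide with the two-player contest with probability $1-\varepsilon$ and still have a continuum of equilibria.

The phenomenon is not confined to agents who start near bankruptcy. For general prizes and initial laws bounded away from zero, the critical exponent is $1/2$ (Theorem 3.4). Nor does it need a reward far from the linear one of the two-player game. For rewards with positive derivative, the sharp regularity requirement is Osgood's condition on the derivative (Theorem 3.5). We consider only symmetric equilibria, and the initial laws in the counterexamples are tailored to the reward.

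The method starts from the uniqueness proof of Feng and Hobson (2016, Section 7). They show that the potentials of two distinct equilibria would cross infinitely often, at angles which cannot shrink. We adapt this argument to quantile coordinates and compute the factor by which the angles can shrink under a general reward. The main new step is a converse: every pattern of crossings which dies out fast enough is realised by a family of equilibria. Nonuniqueness through accumulating oscillations is familiar in a different setting, that of motion with impacts [Schatzman (1978)].

Section 2 sets up the model, and Section 3 gives the main results and examples. The criterion is proved in Section 4. After some estimates in Section 5, we construct the counterexamples in Section 6 and prove the matching uniqueness statements in Section 7. The Appendix establishes the characterisation and existence of equilibria.

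## 2. The model

Let $\mathcal P$ be the set of probability measures on $[0,\infty)$ with finite mean. For $\pi\in\mathcal P$, let $F_\pi$ be the distribution function, let $q_\pi(u)=\inf\{x:F_\pi(x)>u\}$, and set
$$P_\pi(x)=\int (x-y)^+\,\pi(dy),\qquad L_\pi(u)=\int_0^u q_\pi(v)\,dv .$$
These functions are convex conjugates. For $x\ge0$ and $u\in[0,1]$,
$$P_\pi(x)+L_\pi(u)\ge xu,\quad\text{with equality if and only if }F_\pi(x-)\le u\le F_\pi(x).\tag{2.1}$$

An *initial law* is a measure $\mu\in\mathcal P$ with positive mean. The agents observe independent Brownian motions, started with law $\mu$ and absorbed at zero, and choose possibly randomised stopping times. A law $\pi$ can be attained by stopping if and only if $P_\pi\ge P_\mu$ [Rost (1971); Feng and Hobson (2016), Lemma 2.1]. We call such a law *admissible*. Admissibility is equivalent to $L_\pi\le L_\mu$, and it implies $\pi(\{0\})\ge\mu(\{0\})$.

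A *reward* is a continuous, strictly increasing function $\varphi:[0,1]\to\mathbb R$. If the other agents use the law $\nu$, then stopping at $x$ pays
$$\Phi_\nu(x)=\int_0^1\varphi\bigl(F_\nu(x-)+t\,\nu(\{x\})\bigr)\,dt .\tag{2.2}$$

**Definition 2.1.** An admissible law $\nu$ is a *symmetric Nash equilibrium*, or simply an *equilibrium*, if $\int\Phi_\nu\,d\pi\le\int\Phi_\nu\,d\nu$ for all admissible $\pi$.

With a continuum of agents, $\varphi(u)$ is the payment for outranking a fraction $u$ of the population, and (2.2) is the payoff of Nutz and Zhang (2023). The same formula covers finite contests, as follows.

Suppose an agent faces $N<\infty$ rivals, where $N$ is unobserved and independent of the Brownian motions. If she has $n$ rivals and outranks exactly $i$ of them, she receives $r_{n,i}$, where
$$0\le r_{n,0}\le\dots\le r_{n,n}\le1 .$$
Ties are broken by independent uniform labels. Conditioning on her label gives (2.2) with $\varphi(u)=\mathbb E[r_{N,\mathrm{Bin}(N,u)}]$. Put $\Delta_{n,i}=r_{n,i}-r_{n,i-1}$. Then $\varphi$ is absolutely continuous, with density
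$$\varphi'(u)=\mathbb E\sum_{i=1}^N\Delta_{N,i}B_{N,i}(u),\qquad B_{n,i}(u)=i\binom ni u^{i-1}(1-u)^{n-i}.\tag{2.3}$$

**Definition 2.2.** A *finite contest* consists of a law for $N$ and prizes as above, such that $\mathbb P(N=n)\Delta_{n,i}>0$ for some $n$ and $i$. Its *order* is the least such $i$. The *$k$-relegation contest* has $r_{n,i}=\mathbf 1_{\{i\ge k\}}$ and $\mathbb P(N\ge k)>0$.

In a contest of order $k$, the lowest $k$ places always pay the same. The contest of Feng and Hobson, with ties shared equally, has $N=1$ and $\varphi(u)=u$.

If the total number $M$ of players has finite mean, then a participant assigns probability $(n+1)\mathbb P(M=n+1)/\mathbb E M$ to $N=n$. Every law of $N$ arises in this way. For $\beta>0$, a bound $O(n^{-\beta})$ or $o(n^{-\beta})$ on the tail of $N$ is equivalent to the same bound with exponent $\beta+1$ for $M$.

Equilibria are unchanged by positive affine transformations of $\varphi$. In the next theorem, in Section 4 and in the Appendix, we normalise $\varphi(0)=0$ and $\varphi(1)=1$.

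**Theorem 2.1.** *A law $\nu\in\mathcal P$ is an equilibrium if and only if $q_\nu=h\circ\varphi$ on $[0,1)$, where:*

*(i) $h$ is convex and nondecreasing on $[0,1)$, and $h(0)=0$;*

*(ii) $L_\nu\le L_\mu$ and $L_\nu(1)=L_\mu(1)$;*

*(iii) $h$ is affine on $\varphi(J)$ for every open interval $J$ on which $L_\nu<L_\mu$.*

*An equilibrium exists for every reward and every initial law.*

For $\varphi(u)=u$, this is the characterisation of Feng and Hobson written in terms of quantiles. Condition (i) expresses concavity of the equilibrium payoff, which also appears in the status model of Ray and Robson (2012, Lemma 1). The proof is in the Appendix.

## 3. Main results and examples

A reward, or a finite contest, has the *uniqueness property* if every initial law has exactly one equilibrium.

For $0\le a<b\le1$, let $m$ be the average of $\varphi$ over $[a,b]$. Define the *gain*
$$\Gamma(a,b)=\frac{\varphi(b)-m}{m-\varphi(a)}=\frac{\int_a^b(u-a)\,d\varphi(u)}{\int_a^b(b-u)\,d\varphi(u)} .\tag{3.1}$$

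**Definition 3.1.** A *ladder* is a strictly decreasing sequence $(u_j)_{j\ge0}$ in $(0,1]$. Its *base* is $u_*=\lim_j u_j$. Its *amplitudes* $d_j$ and *slopes* $s_j$ are given by
$$d_0=1,\qquad d_{j+1}=\frac{d_j}{\Gamma(u_{j+1},u_j)},\qquad s_j=\frac{d_j+d_{j+1}}{\varphi(u_j)-\varphi(u_{j+1})}.\tag{3.2}$$
The ladder is *summable* if $\sum_j s_j<\infty$.

Summability is unaffected by normalising $\varphi$, or by adding or deleting finitely many initial terms.

**Theorem 3.1.** *Let $\varphi$ be a reward.*

*(i) If some initial law $\mu$ has two equilibria, then there is a summable ladder. If $0\notin\operatorname{supp}\mu$, there is one with positive base.*

*(ii) If there is a summable ladder, then some initial law $\mu$ with bounded support has a continuum of equilibria. If the base is positive, we may take $0\notin\operatorname{supp}\mu$.*

*In particular, $\varphi$ has the uniqueness property if and only if it has no summable ladder.*

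The next three theorems concern finite contests.

**Theorem 3.2.** *Let $k\ge1$.*

*(i) Every finite contest of order $k$ with $\mathbb P(N>n)=o(n^{-k})$ has the uniqueness property.*

*(ii) For each $\varepsilon\in(0,1)$, there is a finite contest of order $k$ with $\mathbb P(N>n)=O(n^{-k})$ in which some bounded initial law has a continuum of equilibria. Its prizes lie in $\{0,1\}$, and with probability $1-\varepsilon$ it is the winner-takes-all contest with $k+1$ players.*

For order one, finite variance of the population size $M$ is therefore enough for uniqueness, whereas $\mathbb P(M>n)=O(n^{-2})$ is not.

**Theorem 3.3.** *Consider the $k$-relegation contest.*

*(i) If $\mathbb P(N>n)=O(n^{-(k-1)/3})$, the contest has the uniqueness property.*

*(ii) If $k\ge2$ and $0<\beta<(k-1)/3$, there is a law of $N$ with $\mathbb P(N>n)=O(n^{-\beta})$ for which some bounded initial law has a continuum of equilibria.*

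**Theorem 3.4.** *(i) In a finite contest with $\mathbb E\sqrt N<\infty$, every initial law with $0\notin\operatorname{supp}\mu$ has exactly one equilibrium.*

*(ii) For each $\beta\in(0,1/2)$, there is a finite contest with prizes in $\{0,1\}$ and $\mathbb P(N>n)=O(n^{-\beta})$ in which some initial law with compact support in $(0,\infty)$ has a continuum of equilibria.*

For the last theorem, let $\omega$ be continuous, concave and strictly increasing on $[0,1]$, with $\omega(0)=0$. Let $\mathcal R_\omega$ be the set of rewards $\varphi\in C^1[0,1]$ such that $\varphi'>0$ and $|\varphi'(u)-\varphi'(v)|\le\omega(|u-v|)$ on $[0,1]$.

**Theorem 3.5.** *Every reward in $\mathcal R_\omega$ has the uniqueness property if and only if*
$$\int_0^1\frac{dx}{\omega(x)}=\infty .$$
*When the integral is finite, there are counterexamples arbitrarily close to $\varphi(u)=u$ in $C^1[0,1]$.*

Thus a modulus $x\log(1/x)$ near zero is sufficient, and $x\log^2(1/x)$ is not.

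**Example 3.1 (Concave rewards).** If $\varphi$ is concave, then $\Gamma\le1$. Hence $d_j\ge1$ and no ladder is summable. The case $\varphi(u)=u$ recovers the theorem of Feng and Hobson.

**Example 3.2 (An explicit continuum).** Let $\varphi(0)=0$, and let $\varphi(u)=a+(u-a)^3/a^2$ on $[a,2a]$ for $a=\frac12,\frac14,\dots$. The ladder $u_j=2^{-j}$ has all gains equal to $3$, so $s_j=\frac83(\frac23)^j$ and it is summable. Take
$$\mu=\sum_{i\ge0}2^{-i-1}\delta_{3^{-i}},\qquad h_t(v)=\frac43\sum_{j\ge1}\bigl(1+(-1)^jt\bigr)\Bigl(\frac23\Bigr)^j(v-2^{-j})^+,\qquad |t|\le1 .$$
The average of $h_t\circ\varphi$ over $[2^{-i-1},2^{-i}]$ is $h_t(\frac58 2^{-i})=3^{-i}$, for every $t$. By Theorem 2.1, each $h_t\circ\varphi$ is the quantile function of an equilibrium. Its support is $[0,2-t/5]$.

## 4. The criterion

*Proof of Theorem 3.1(i).* Let $\nu_1\ne\nu_2$ be equilibria, with functions $h_1,h_2$ as in Theorem 2.1. Set
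$$R=L_{\nu_1}-L_{\nu_2},\qquad H=h_1-h_2 .$$
Then $R$ is continuous on $[0,1]$ and $C^1$ on $[0,1)$. Moreover $R'=H\circ\varphi$ and $R(0)=R'(0)=R(1)=0$.

Let $(a,b)$ be a component of $\{R>0\}$. On it $L_{\nu_2}<L_{\nu_1}\le L_\mu$. Hence $h_2$ is affine, and $H$ is convex, on $[\varphi(a),\varphi(b))$.

We claim that $R'(a)>0$. Otherwise $R'(a)=0$. Choose $c\in(a,b)$ with $R'(c)>0$. Convexity of $H$ gives $R'>0$ on $[c,b)$, so $R(b)>0$, a contradiction.

It follows that $a>0$, and that $a$ is the right endpoint of a component of $\{R<0\}$. The same reasoning applies with signs reversed. Starting from the left endpoint $u_0<1$ of any component of $\{R\neq0\}$, we obtain consecutive zeros $u_0>u_1>\cdots>0$ of $R$. The numbers $R'(u_j)$ are nonzero and alternate in sign. Put $e_j=|R'(u_j)|$.

Suppose $R>0$ on $(u_{j+1},u_j)$, the other case being symmetric. The convex function $H$ lies below its chord, whose end values are $e_{j+1}$ and $-e_j$. The average of $H\circ\varphi$ over $[u_{j+1},u_j]$ is zero. If $m_j$ is the average of $\varphi$ there, then
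$$0\le e_{j+1}\bigl(\varphi(u_j)-m_j\bigr)-e_j\bigl(m_j-\varphi(u_{j+1})\bigr).$$
Thus $e_{j+1}\ge e_j/\Gamma(u_{j+1},u_j)$, and by induction $e_j\ge e_0d_j$.

Let $\sigma_j^{(i)}$ be the slope of the chord of $h_i$ over $[\varphi(u_{j+1}),\varphi(u_j)]$, and let $\sigma_j=\sigma_j^{(1)}-\sigma_j^{(2)}$. The $\sigma_j$ alternate in sign, and $|\sigma_j|\ge e_0s_j$. Each sequence $(\sigma^{(i)}_j)_j$ is nonnegative and nonincreasing. Therefore
$$e_0\sum_j s_j\le\sum_j|\sigma_j-\sigma_{j+1}|\le\sigma_0^{(1)}+\sigma_0^{(2)}<\infty .$$

Finally, suppose $\mu([0,\varepsilon))=0$. Since $q_{\nu_i}(0+)=0$, we have $L_{\nu_i}(u)<\varepsilon u\le L_\mu(u)$ for small $u>0$. Both $h_i$ are then linear near zero. So $R'$ does not change sign near zero, and $u_*>0$. ∎

*Proof of Theorem 3.1(ii).* We may assume $u_0=1$. For $j\ge1$ put $c_j=s_{j-1}+s_j$, so that $\sum c_j<\infty$. For $|t|\le1$, define
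$$H(v)=\sum_{j\ge1}(-1)^{j-1}c_j\,(v-\varphi(u_j))^+,\qquad h_t(v)=v+\sum_{j\ge1}c_j\,(v-\varphi(u_j))^++tH(v).$$
Each $h_t$ is convex, Lipschitz and strictly increasing, with $h_t(0)=0$. Let $\nu_t$ have quantile function $h_t\circ\varphi$.

The function $H$ vanishes on $[0,\varphi(u_*)]$. By telescoping, its slope on $[\varphi(u_{j+1}),\varphi(u_j)]$ is $(-1)^js_j$. Since $d_j\le s_j\to0$, a second telescoping sum gives $H(\varphi(u_j))=(-1)^jd_j$. With $m_j$ as above, the average of $H\circ\varphi$ over $[u_{j+1},u_j]$ is therefore
$$H(m_j)=(-1)^j\,\frac{d_j\bigl(m_j-\varphi(u_{j+1})\bigr)-d_{j+1}\bigl(\varphi(u_j)-m_j\bigr)}{\varphi(u_j)-\varphi(u_{j+1})}=0,$$
by (3.1) and (3.2). Consequently the values of $L_{\nu_t}$ on the closed set $Z=\{0,u_*,u_0,u_1,\dots\}$ do not depend on $t$.

Let $L_\mu$ interpolate these values linearly. Equivalently, on each component of $[0,1]\setminus Z$, let $q_\mu$ equal the average of $h_0\circ\varphi$. This defines an initial law with bounded support. The support excludes zero if $u_*>0$.

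By convexity, $L_{\nu_t}\le L_\mu$, with equality on $Z$. Also $h_t$ is affine on the image under $\varphi$ of each component of $[0,1]\setminus Z$. Theorem 2.1 shows that every $\nu_t$ is an equilibrium. These laws are distinct, since the support of $\nu_t$ ends at $h_0(1)+t$. ∎

**Remark 4.1.** The same laws $\nu_t$ are equilibria for the atomless initial law defined by $L_\mu=\max\{L_{\nu_1},L_{\nu_{-1}}\}$. Indeed, $L_{\nu_t}$ is affine in $t$, so again $L_{\nu_t}\le L_\mu$ with equality on $Z$.

## 5. Preliminaries

For a positive continuous function $f$, write $\Gamma[f](a,b)$ for the last ratio in (3.1) with $d\varphi(u)$ replaced by $f(u)\,du$. It equals $(c-a)/(b-c)$, where $c$ is the barycentre of $f(u)\,du$ on $[a,b]$. We use three immediate facts.

* **(G1)** Multiplying $f$ by a positive nonincreasing function does not increase the gain. A nondecreasing multiplier does not decrease it.
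* **(G2)** Multiplying $f$ by $w>0$ changes the gain by a factor of at most $\max w/\min w$, in either direction.
* **(G3)** If $0\le a<a'<b$ and $\int_a^{a'}f\le\int_{a'}^bf$, then $\Gamma[f](a,b)\ge(a'-a)/(2b)$.

The first lemma is the source of the exponent in Theorem 3.3.

**Lemma 5.1.** *Let $k\ge1$ be an integer, and let $G_k(\rho)=\Gamma[u^{k-1}](a,\rho a)$ for $a>0$ and $\rho>1$. Then*
$$G_k(\rho)\le\rho^{(k-1)/3},\qquad \lim_{\rho\downarrow1}\frac{\log G_k(\rho)}{\log\rho}=\frac{k-1}3 .$$

*Proof.* The case $k=1$ is trivial. Let $k\ge2$ and $\gamma=(k-1)/3$. We have
$$G_k(\rho)=\frac{\int_0^1t(1-t+t\rho)^{k-1}\,dt}{\int_0^1(1-t)(1-t+t\rho)^{k-1}\,dt}=\frac{k\rho^{k+1}-(k+1)\rho^k+1}{\rho^{k+1}-(k+1)\rho+k}.$$
The first expression is analytic for all $\rho>0$ and satisfies $G_k(1/\rho)=1/G_k(\rho)$. Hence $y\mapsto\log G_k(e^y)$ is odd. Its derivative at zero is $(k-1)(\frac23-\frac13)=\gamma$. This proves the limit, and shows that $\rho^\gamma-G_k(\rho)$ vanishes to order at least three at $\rho=1$.

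The polynomial $\rho^{k+1}-(k+1)\rho+k$ has a double zero at $1$ and is positive for $\rho>1$. Thus
$$f(\rho)=\bigl(\rho^{k+1}-(k+1)\rho+k\bigr)\bigl(\rho^\gamma-G_k(\rho)\bigr)$$
vanishes to order at least five at $1$. It is a linear combination of six real powers of $\rho$, and is positive for large $\rho$. By Rolle's theorem, such a combination has at most five positive zeros, counted with multiplicity. Hence $f>0$ on $(1,\infty)$. ∎

Write $\operatorname{TV}(f;I)$ for the total variation of $f$ on $I$. Since $B_{n,i}(u)=n\,\mathbb P(\mathrm{Bin}(n-1,u)=i-1)$, the standard bound on the largest binomial probability gives
$$B_{n,i}(u)\le C\sqrt{\frac n{u(1-u)}},\qquad 0<u<1,\tag{5.1}$$
with an absolute constant $C$.

**Lemma 5.2.** *Consider a finite contest of order $k$, and let $w(u)=u^{1-k}\varphi'(u)$.*

*(i) If $\mathbb E\sqrt N<\infty$, then $w$ is continuous, positive and locally of bounded variation on $(0,1)$.*

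*(ii) If $\mathbb P(N>n)=o(n^{-k})$, then (i) applies, and*
$$\operatorname{TV}(\log w;[u,1/2])=o\bigl(\log(1/u)\bigr)\qquad\text{as }u\downarrow0 .\tag{5.2}$$

*Proof.* (i) Each $B_{n,i}$ is positive and unimodal on $(0,1)$. By (5.1), its supremum and its variation on a fixed compact subinterval are $O(\sqrt n)$. The claim follows from (2.3), because $\sum_i\Delta_{n,i}\le1$.

(ii) The tail bound gives $\mathbb E\sqrt N<\infty$. Only indices $i\ge k$ contribute to (2.3). For these,
$$f_{n,i}(x):=x^{1-k}B_{n,i}(x)=\frac{n!\,(i-k)!}{(n-k)!\,(i-1)!}\;\mathbb P\bigl(\mathrm{Bin}(n-k,x)=i-k\bigr).$$
The prefactor is at most $n^k$, so $|f_{n,i}'|\le n^{k+1}$. Also $f_{n,i}$ is unimodal. Combining the derivative bound with (5.1), we find for $u\le1/2$ that
$$\operatorname{TV}(f_{n,i};[u/2,u])\le C_k\,u^{-k}\chi(nu),\qquad \chi(y)=\min\{y^{k+1},y^{1/2}\}.$$
Consequently
$$\operatorname{TV}(w;[u/2,u])\le C_k\,u^{-k}\,\mathbb E\chi(Nu)=C_k\int_0^\infty\frac{\chi'(y)}{y^k}\,\Bigl(\frac yu\Bigr)^k\,\mathbb P\Bigl(N>\frac yu\Bigr)\,dy .$$
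The function $\chi'(y)y^{-k}$ is integrable, and $x^k\mathbb P(N>x)$ is bounded and tends to zero at infinity. By dominated convergence, the right side tends to zero as $u\downarrow0$.

A term with $i=k$ is present in (2.3), so $w$ is bounded away from zero on $(0,1/2]$. Hence $\operatorname{TV}(\log w;[u/2,u])\to0$. Summing over dyadic intervals gives (5.2). ∎

The last lemma produces summable ladders from a scaling limit.

**Lemma 5.3.** *Let $\varphi$ be an absolutely continuous reward. Let $u_*\in[0,1)$, $\lambda>1$, $\alpha>0$ and $0<x_0<\dots<x_m=\lambda x_0$. Suppose that, as $j\to\infty$,*
$$\lambda^{(\alpha-1)j}\varphi'(u_*+\lambda^{-j}x)\to\Psi(x)$$
*uniformly on $[x_0,x_m]$, where $\Psi$ is positive and continuous. If*
$$\prod_{i=1}^m\Gamma[\Psi](x_{i-1},x_i)>\lambda^\alpha,\tag{5.3}$$
*then there is a summable ladder with base $u_*$.*

*Proof.* Arrange the points $u_*+\lambda^{-j}x_i$, for $1\le i\le m$ and all large $j$, in decreasing order. For each $j$ they determine a block of $m$ steps. By a change of variable, the gains of these steps converge to the factors in (5.3).

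Choose $\Lambda$ strictly between the two sides of (5.3). The amplitudes in block $j$ are then $O(\Lambda^{-j})$. The increment of $\varphi$ over each step of the block is at least $c\lambda^{-\alpha j}$, for some $c>0$. So the slopes in block $j$ are $O((\lambda^\alpha/\Lambda)^j)$, which is summable. ∎

## 6. Existence of multiple equilibria

By Theorem 3.1, it is enough to construct summable ladders. For finite contests we place $N$ on a geometric sequence, so that $\varphi'$ has one bump at each scale. The ladder crosses the rising side of each bump in many short steps, whose gains multiply. It crosses the falling side in a single step, which loses much less.

### 6.1. Ladders with base zero

**Proposition 6.1.** *Let $k\ge2$ and $0<\beta<(k-1)/3$. Define*
$$\Psi(x)=x^{k-1}W(x),\qquad W(x)=\sum_{p\in\mathbb Z}\lambda^{(k-\beta)p}e^{-\lambda^px},\qquad x>0 .$$
*There are an integer $\lambda\ge k$ and points $0<x_0<\dots<x_m=\lambda x_0$ for which (5.3) holds with $\alpha=\beta$.*

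*Proof.* Fix $\gamma\in(\beta,(k-1)/3)$. By Lemma 5.1, there is a positive integer $Q$ such that $\rho=2^{1/Q}$ satisfies $G_k(\rho)>\rho^\gamma$. Choose an integer $K>2$ with
$$\gamma(K-2)-2>\beta K .$$
Let $\lambda=2^{KT}$, where $T$ is a large integer.

We claim that $W\to1$ uniformly on $[2^T/\lambda,\ 3\cdot2^{-T}]$ as $T\to\infty$. The term $p=0$ tends to one uniformly. The terms $p<0$ sum to at most $1/(\lambda^{k-\beta}-1)$. For $p\ge1$ we have $\lambda^px\ge2^{Tp}$. The bound $e^{-y}\le Cy^{-kK-1}$ then shows that the $p$th term is at most $C2^{-Tp}$. This proves the claim.

Start at $x_0=2^T/\lambda$ and take $Q(K-2)T$ steps of ratio $\rho$, arriving at $a=2^{-T}$. By (G2), each step has gain at least $\rho^\gamma$ once $T$ is large.

Take one more step, from $a$ to $2^T=\lambda x_0$. Since $k\ge2$, the claim gives $\int_a^{2a}\Psi\le\int_{2a}^{3a}\Psi$ for large $T$. By (G3), this step has gain at least $2^{-2T-1}$.

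The product of all the gains is at least $2^{(\gamma(K-2)-2)T-1}$. For large $T$ this exceeds $2^{\beta KT}=\lambda^\beta$. ∎

Fix such a $\lambda$. For an integer $J\ge0$, put
$$f_J(u)=\sum_{i>J}\lambda^{-\beta i}B_{\lambda^i,k}(u).$$
Writing $i=j+p$, we obtain
$$\lambda^{(\beta-1)j}f_J(\lambda^{-j}x)=x^{k-1}\sum_{p>J-j}\lambda^{-\beta p}\,\lambda^{-jk}\,k\binom{\lambda^{j+p}}k(1-\lambda^{-j}x)^{\lambda^{j+p}-k}.$$
As $j\to\infty$, the $p$th summand converges locally uniformly to $\lambda^{(k-\beta)p}e^{-\lambda^px}/(k-1)!$. It is at most $2^k$ times this limit when $\lambda^{-j}x\le1/2$. Therefore
$$\lambda^{(\beta-1)j}f_J(\lambda^{-j}x)\longrightarrow\frac{\Psi(x)}{(k-1)!}\tag{6.1}$$
uniformly on compact subsets of $(0,\infty)$.

*Proof of Theorem 3.3(ii).* Let $\mathbb P(N=\lambda^i)=(\lambda^\beta-1)\lambda^{-\beta i}$ for $i\ge1$. Then $\mathbb P(N>n)=O(n^{-\beta})$ and $\varphi'=(\lambda^\beta-1)f_0$. Apply (6.1), Proposition 6.1 and Lemma 5.3. ∎

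*Proof of Theorem 3.2(ii).* Put $\ell=3k+2$, so that $k<(\ell-1)/3$. Take $\lambda$, $\Psi$, the points $x_i$ and the functions $f_J$ as above, with $(\ell,k)$ in place of $(k,\beta)$.

With probability $1-\varepsilon$, let $N=k$ and give the prize $1$ to the highest player only. For each $i>J$, with probability $\varepsilon(\lambda^k-1)\lambda^{k(J-i)}$, let $N=\lambda^i$ and relegate the lowest $\ell$ players. This contest has order $k$, and $\mathbb P(N>n)=O(n^{-k})$. By (6.1),
$$\lambda^{(k-1)j}\varphi'(\lambda^{-j}x)\longrightarrow(1-\varepsilon)kx^{k-1}+\frac{\varepsilon(\lambda^k-1)\lambda^{kJ}}{(\ell-1)!}\,\Psi(x)$$
uniformly on $[x_0,x_m]$.

As $J\to\infty$, the ratio of the first term to the second tends to zero uniformly on this interval. By (G2), the limit function satisfies (5.3) with $\alpha=k$ when $J$ is large. Lemma 5.3 completes the proof. ∎

### 6.2. Initial laws bounded away from zero

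*Proof of Theorem 3.4(ii).* Put $\alpha=2\beta\in(0,1)$. Let $z$ be a large even integer and $\lambda=z^2$. For $i\ge1$, set
$$n_i=\lambda^{2i},\qquad \kappa_i=\tfrac12n_i+z\sqrt{n_i},\qquad \mathbb P(N=n_i)=(\lambda^\alpha-1)\lambda^{-\alpha i}.$$
When $N=n_i$, an agent receives $1$ if she outranks at least $\kappa_i$ rivals, and $0$ otherwise. Then $\mathbb P(N>n)=O(n^{-\beta})$.

*The scaling limit.* Let
$$g_i(y)=n_i^{-1/2}B_{n_i,\kappa_i}\bigl(\tfrac12+yn_i^{-1/2}\bigr),\qquad g(y)=e^{-2(y-z)^2}.$$
By Stirling's formula, $g_i\to\sqrt{2/\pi}\,g$ locally uniformly. Moreover,
$$\lambda^{(\alpha-1)j}\varphi'\bigl(\tfrac12+\lambda^{-j}x\bigr)=(\lambda^\alpha-1)\sum_{p>-j}\lambda^{(1-\alpha)p}g_{j+p}(\lambda^px).$$

Let $x\in[1,\lambda]$ and let $j$ be large. By (5.1), the terms with $p\le0$ are at most $C\lambda^{(1-\alpha)p}$. Each $g_i$ is a probability density which is nonincreasing to the right of $z$, so $g_i(y)\le1/(y-z)$ there. Hence the terms with $p\ge1$ are at most $\lambda^{(1-\alpha)p}/(\lambda^p-z)$. Both bounds are summable. The sum therefore converges, uniformly on $[1,\lambda]$, to a positive multiple of
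$$\Psi(x)=\sum_{p\in\mathbb Z}\lambda^{(1-\alpha)p}g(\lambda^px).$$

*The gains.* We claim that $\Psi/g\to1$ uniformly on $[1,z]$ as $z\to\infty$. Since $g$ increases on $[0,z]$, the terms $p<0$ contribute at most $1/(\lambda^{1-\alpha}-1)$ to this ratio. Since $g\ge e^{-2\lambda}$ on $[1,z]$, the terms $p\ge1$ contribute at most $\sum_{p\ge1}\lambda^p\exp(2\lambda-\lambda^{2p}/2)$. Both bounds tend to zero.

Use the points $1,2,\dots,z-2,\lambda$. The function $e^{-x}g(x)$ increases on $[1,z-2]$, and $\Gamma[e^x](a,a+1)=1/(e-2)>4/3$. By (G1) and (G2), each of the $z-3$ unit steps has gain at least $4/3$ for large $z$.

For large $z$ we also have $\int_{z-2}^{z-1}\Psi\le\int_{z-1}^z\Psi$. By (G3), the last step has gain at least $1/(2\lambda)$. The product of the gains is thus at least $(4/3)^{z-3}/(2z^2)$, which exceeds $\lambda^\alpha=z^{2\alpha}$ for large $z$.

Lemma 5.3 gives a summable ladder with base $1/2$, and Theorem 3.1(ii) applies. ∎

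### 6.3. Rewards close to the linear reward

*Proof of necessity in Theorem 3.5.* Suppose $\int_0^1dx/\omega(x)<\infty$. Replacing $\omega(x)$ by $\min\{\omega(x),\sqrt x\}$, we may assume $\omega(x)\le\sqrt x$.

For $n\ge n_0$, with $n_0$ large, define $\delta_n\in(0,1)$ by $\omega(\delta_n)=8\pi^2/n$. Then $\delta_n\ge n^{-2}$, and
$$\sum_n\delta_n=\int_0^1\#\{n:\delta_n>x\}\,dx\le\int_0^1\frac{8\pi^2}{\omega(x)}\,dx<\infty .$$
Take $n_0>4\pi$ so large that this sum is less than $1/2$. Put $u_n=\frac12+\sum_{i\ge n}\delta_i$. Let $\varphi(0)=0$, let
$$\varphi'(u)=1-\frac{2\pi}n\sin\frac{2\pi(u-u_{n+1})}{\delta_n}\qquad\text{on }[u_{n+1},u_n],\ n\ge n_0,$$
and let $\varphi'=1$ elsewhere. Then $|\varphi'-1|\le2\pi/n_0$.

If $u$ and $v$ lie in the same interval $[u_{n+1},u_n]$, concavity of $\omega$ gives
$$|\varphi'(u)-\varphi'(v)|\le\frac{4\pi^2}n\,\frac{|u-v|}{\delta_n}\le\frac{4\pi^2}n\,\frac{\omega(|u-v|)}{\omega(\delta_n)}=\frac12\,\omega(|u-v|).$$
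Since $\varphi'=1$ at all the endpoints, twice this bound holds for arbitrary $u$ and $v$. So $\varphi\in\mathcal R_\omega$.

Direct integration gives
$$\varphi(u_n)-\varphi(u_{n+1})=\delta_n,\qquad \Gamma(u_{n+1},u_n)=\frac{n+2}{n-2}.$$
The amplitude at $u_n$ is therefore $O(n^{-4})$. The slope on $[u_{n+1},u_n]$ is $O(n^{-4}/\delta_n)=O(n^{-2})$, so the ladder is summable. ∎

## 7. Uniqueness of equilibrium

By Theorems 2.1 and 3.1, it is enough to exclude summable ladders. We may assume $u_0<1$. By (3.2), every summable ladder satisfies
$$d_j=o\bigl(\varphi(u_j)-\varphi(u_*)\bigr).\tag{7.1}$$

*Proof of Theorem 3.3(i).* Put $\gamma=(k-1)/3$. By (2.3),
$$u^{1-k}\varphi'(u)=\sum_{n\ge k}\mathbb P(N=n)\,k\binom nk(1-u)^{n-k}.$$
This function is positive, continuous and nonincreasing on $(0,1)$. By (G1) and Lemma 5.1, $\Gamma(a,b)\le(b/a)^\gamma$ for $0<a<b<1$. Hence every ladder has $d_j\ge(u_j/u_0)^\gamma$.

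On the other hand, $\mathbb P(N>x)\le Cx^{-\gamma}$ for all $x>0$. Therefore
$$\varphi(u)=\mathbb P\bigl(\mathrm{Bin}(N,u)\ge k\bigr)\le\mathbb E\min\{1,(Nu)^k\}=\int_0^1ky^{k-1}\,\mathbb P(N>y/u)\,dy\le C'u^\gamma .$$
These two bounds are incompatible with (7.1). ∎

**Proposition 7.1.** *Let $\varphi$ be an absolutely continuous reward with $\varphi'(u)=u^{k-1}w(u)$, where $k\ge1$ is an integer. Suppose $w$ is continuous, positive and locally of bounded variation on $(0,1)$. Then there is no summable ladder with positive base. If (5.2) also holds, there is no summable ladder at all.*

*Proof.* By (G2) and Lemma 5.1, every ladder satisfies
$$d_j\ge(u_j/u_0)^{(k-1)/3}\exp\bigl\{-\operatorname{TV}(\log w;[u_j,u_0])\bigr\}.$$
If $u_*>0$, the right side is bounded away from zero, so (7.1) fails.

Suppose $u_*=0$ and (5.2) holds. The right side is then $u_j^{(k-1)/3+o(1)}$. Condition (5.2) also gives $w(u)=u^{o(1)}$, so $\varphi(u_j)-\varphi(0)=u_j^{k+o(1)}$. Since $k>(k-1)/3$, (7.1) fails again. ∎

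*Proof of Theorems 3.2(i) and 3.4(i).* Combine Lemma 5.2, Proposition 7.1 and Theorem 3.1(i). ∎

**Remark 7.1 (A fixed number of winners).** Suppose the highest $\ell$ players receive $1$, the rest receive $0$, and $\mathbb P(N\ge\ell)>0$. Then
$$\varphi'(u)=(1-u)^{\ell-1}\sum_{n\ge\ell}\mathbb P(N=n)\,\ell\binom n\ell u^{n-\ell}$$
is analytic on $(-1,1)$. It equals $u^{k-1}w(u)$, where $k$ is the order and $w$ is smooth and positive on $[0,1)$. Proposition 7.1 gives the uniqueness property with no condition on the tail of $N$.

*Proof of sufficiency in Theorem 3.5.* We use a discrete form of Osgood's uniqueness argument for ordinary differential equations. Let $\varphi\in\mathcal R_\omega$ and $c=\min\varphi'>0$. Suppose there is a summable ladder, and put $\delta_j=u_j-u_{j+1}$.

The slopes and $\varphi'$ are bounded, so $d_j+d_{j+1}\le C\delta_j$ for some $C$. Set $e_j=d_j/C$. Then $e_{j+1}\le\delta_j$, $e_j\le\delta_j$ and $e_j\to0$. By (G2),
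$$\frac{e_j}{e_{j+1}}=\Gamma(u_{j+1},u_j)\le1+\frac{\omega(\delta_j)}c .$$
Since $\omega(x)/x$ is nonincreasing,
$$e_j-e_{j+1}\le\frac{e_{j+1}\,\omega(\delta_j)}c\le\frac{\delta_j\,\omega(e_{j+1})}c .$$
It follows that $\int_{e_{j+1}}^{e_j}dx/\omega(x)\le\delta_j/c$. (If $e_j<e_{j+1}$, the integral is negative.) Summing over $j$ gives $\int_0^{e_0}dx/\omega(x)\le1/c$, which contradicts Osgood's condition. ∎

## Appendix: Characterisation and existence of equilibria

We begin with two observations.

First, let $\psi$ be bounded, concave and nondecreasing on $[0,\infty)$. Put $\kappa=\psi(0+)-\psi(0)$, and let $\eta$ be the measure $-\psi''$ on $(0,\infty)$. Then
$$\psi(x)=\psi(\infty)-\kappa\mathbf 1_{\{x=0\}}-\int(y-x)^+\,\eta(dy).$$
For admissible $\pi$, this gives
$$\int\psi\,d\mu-\int\psi\,d\pi=\kappa\bigl(\pi(\{0\})-\mu(\{0\})\bigr)+\int(P_\pi-P_\mu)\,d\eta,\tag{A.1}$$
and both terms on the right are nonnegative.

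Second, let $\nu$ be admissible, let $x>0$ with $\nu(\{x\})=0$, and put $u=F_\nu(x)$. Then
$$P_\nu(x)=P_\mu(x)\iff L_\nu(u)=L_\mu(u).\tag{A.2}$$
Indeed, (2.1) gives $P_\nu(x)+L_\nu(u)=xu\le P_\mu(x)+L_\mu(u)$. This proves the implication from right to left. Conversely, suppose the convex function $P_\mu$ touches $P_\nu$ from below at $x$. Since $P_\nu$ has derivative $u$ there, so does $P_\mu$, and the last inequality is an equality.

*Proof of Theorem 2.1: necessity.* Let $\nu$ be an equilibrium. Let $\psi$ be the least concave majorant of $\Phi_\nu$, with $\kappa$ and $\eta$ as above. Note that $\psi(0)=\Phi_\nu(0)$.

For $x>0$, $\psi(x)$ is the supremum of the expected payoffs from starting at $x$ and stopping on exit from $(a,b)$, over $0\le a<x<b$. Since $\Phi_\nu$ is nondecreasing, rational endpoints suffice. A nearly optimal interval can thus be chosen measurably in $x$. Optimality of $\nu$ and (A.1) now give
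$$\int\psi\,d\mu\le\int\Phi_\nu\,d\nu\le\int\psi\,d\nu\le\int\psi\,d\mu .$$
Hence $\Phi_\nu=\psi$ holds $\nu$-almost everywhere, and both terms in (A.1) vanish for $\pi=\nu$.

An atom of $\nu$ at $x>0$ would give $\Phi_\nu(x)<\Phi_\nu(x+)\le\psi(x)$, which is impossible. An atom at zero gives $\kappa>0$. So in every case $p:=\nu(\{0\})=\mu(\{0\})<1$. On $(0,\infty)$ the function $\Phi_\nu=\varphi\circ F_\nu$ is continuous, and it equals $\psi$ at the points of $\operatorname{supp}\nu$.

Let $b=\sup\operatorname{supp}\nu\in(0,\infty]$. Suppose $x\in(0,b)$ is outside the support, and let $y$ be the next support point to its right. Then
$$\psi(y)=\Phi_\nu(y)=\Phi_\nu(x)\le\psi(x).$$
So $\psi$ is constant on $[x,\infty)$, with value $\Phi_\nu(x)<1$. This contradicts $\Phi_\nu(\infty)=1$.

It follows that $\varphi\circ F_\nu=\psi$ on $(0,\infty)$, and that this function is strictly increasing on $(0,b)$. Its inverse, extended by zero on $[0,\varphi(p)]$, is a function $h$ satisfying (i), with $q_\nu=h\circ\varphi$.

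We have $P_\nu=P_\mu$ on $\operatorname{supp}\eta$. If $b<\infty$, this support contains $b$. If $b=\infty$, it is unbounded. In either case (A.2) gives $L_\nu(1)=L_\mu(1)$, which proves (ii).

Finally, suppose $L_\nu<L_\mu$ on an open interval $J$. Both functions vanish on $[0,p]$, so $J\subset(p,1)$. By (A.2), $\eta$ does not charge $q_\nu(J)$. Thus $\psi$ is affine there, which proves (iii).

*Sufficiency.* Assume (i)–(iii). By (ii), $\nu$ is admissible and $p=\nu(\{0\})<1$. Let $b=h(1-)$. The function $\varphi\circ F_\nu$ is the inverse of $h|_{[\varphi(p),1)}$ on $[0,b)$, and equals one thereafter. It is therefore concave and continuous. Hence $\psi:=\Phi_\nu$ is concave, with a jump at zero only if $p>0$.

If $p>0$, then $h$ is not affine near $\varphi(p)$. By (iii), $L_\mu(p)=L_\nu(p)=0$, so $\mu(\{0\})=p$.

Suppose $P_\nu(x)>P_\mu(x)$ for some $x\in(0,b)$. Then (A.2) and (iii) show that $\psi$ is affine near $x$. For $x\ge b$ we have $P_\nu(x)=x-L_\mu(1)\le P_\mu(x)$, so equality holds.

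Thus the right side of (A.1) vanishes for $\pi=\nu$. It is nonnegative for every admissible $\pi$, so $\nu$ is an equilibrium.

*Existence.* We use a quantile version of the construction of Feng and Hobson (2016, Section 6). Fix $n$ and the grid $\{0,1/n,\dots,1\}$. Begin with $h=0$ and $t=0$.

Add $c\,(v-\varphi(t))^+$ to $h(v)$, with the largest $c\ge0$ such that $\int_0^uh\circ\varphi\le L_\mu(u)$ at all grid points $u$. Equality then holds at some grid point greater than $t$. Move $t$ to that point, and repeat until $t=1$. Each addition leaves the integral unchanged on $[0,t]$.

This yields $h_n$ satisfying (i). The function $L_n(u)=\int_0^uh_n\circ\varphi$ is at most $L_\mu$ on the grid. It equals $L_\mu$ at $1$, and at every $u$ for which $\varphi(u)$ is a kink of $h_n$.

Since $(1-u)\,h_n(\varphi(u))\le L_\mu(1)$, a subsequence of $(h_n)$ converges locally uniformly on $[0,1)$ to some $h$ satisfying (i). Put $L(u)=\int_0^uh\circ\varphi$. Then $L\le L_\mu$ on $[0,1]$. If $L<L_\mu$ on a compact interval $I\subset(0,1)$, then $h_n$ eventually has no kink in $\varphi(I)$. This proves (iii).

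Suppose, for a contradiction, that $L(1)<L_\mu(1)$. Choose $a<1$ with $L<L_\mu$ on $[a,1]$. Let $t_n$ be the first point of $[a,1)$ for which $\varphi(t_n)$ is a kink of $h_n$, or $t_n=1$ if there is none. Then $L_n(t_n)=L_\mu(t_n)$, and $t_n\to1$ along the subsequence.

On $[\varphi(a),\varphi(t_n)]$ the function $h_n$ is affine, with coefficients which converge. Hence $L_n(t_n)\to L(1)$, and so $L(1)=L_\mu(1)$, a contradiction. Thus (ii) holds, and $h\circ\varphi$ is the quantile function of an equilibrium. ∎
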